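# Approximation Schemes for Packing Translates of a Rectilinear Piece: Quasi-Polynomial Time Suffices and, under ETH, Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider packing as many translates as possible of a connected rectilinear piece into a rectilinear region, both given by binary corner coordinates. The shifting strategy yields an approximation scheme whose exponent is polynomial in the ratio $\rho$ between the diameter of the piece and the side of its largest inscribed square. We reduce this exponent to a polynomial in $\log\rho$. The new scheme runs in time quasi-polynomial in the size of the input and output, whatever the shape of the piece.

We also show that $\rho$ cannot be removed from the exponent unless $\mathrm{FPT}=\mathrm{W}[1]$. Under the Exponential Time Hypothesis (ETH), no constant performance ratio is attainable with exponent $o(\log\rho/\log\log\rho)$, and no polynomial-time algorithm has ratio $2^{o(\sqrt{\log n})}$. The lower bounds also hold if the piece may be rotated.

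**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** Packing, polyominoes, nonconvex objects, shifting strategy, quasi-polynomial approximation scheme, hardness of approximation

## 1. Introduction

A manufacturer who cuts one part from a flawed sheet, or lays out one module on the working area of a wafer, wants as many copies as will fit. We study the rectilinear form of this problem. A *region* $R$ is a finite union of unit grid squares. A *piece* $P$ is a region with connected interior; holes are allowed. Both are specified by the binary coordinates of their corners. The *piece packing* problem asks for a maximum number of translates of $P$ that lie in $R$ and have disjoint interiors.

Hochbaum and Maass [10] gave a polynomial approximation scheme for square pieces and observed that their shifting strategy extends to other fixed shapes. Let $D$ be the diameter of the shape, $\tilde D$ the side of the largest axis-parallel square inside it, and $\rho=D/\tilde D$. The strategy cuts the plane into squares of side $lD$ and solves each by enumeration. Such a square may hold about $(l\rho)^2$ pieces, and this number appears in the exponent of the running time. They drew attention to this dependence and removed it for two covering problems, with oriented blocks [10] and with rings on a line [11]. We determine how far it can be removed for piece packing.

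Much of the later work concerns shapes with bounded $\rho$. Chan [7] treated fat objects of different sizes. The dependence of the exponent on the error was studied by Marx [13] and by Cáceres et al. [6], and a near-linear scheme for packing squares in a polygon appears in [15]. When the shape is part of the input, exact packing of identical polygons is NP-hard [3].

For arbitrary polygons chosen from an *explicit list*, Adamaszek et al. [2] gave a scheme that is quasi-polynomial in the length of the list; see also [14]. This does not give such a scheme for piece packing. There a piece has exponentially many positions, and its position in an optimal packing may depend on a long chain of other pieces.

We have two main results.

- Piece packing has an approximation scheme with running time $(1+|\mathrm{OPT}|)\cdot n^{(\epsilon^{-1}\log(2+\kappa))^{O(1)}}$, where $\kappa=\min\{\rho,|\mathrm{OPT}|\}$.
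- Under ETH, no algorithm with a constant performance ratio runs in time $f(\rho)\cdot(n+|\mathrm{OPT}|)^{o(\log\rho/\log\log\rho)}$.

Under ETH the correct exponent is therefore $(\log\rho)^{\Theta(1)}$. In particular, this planar problem has a quasi-polynomial approximation scheme, yet under ETH it has no polynomial algorithm with any constant ratio. The lower bound uses the binary encoding of the corners. It does not apply to explicit lists of objects, whose polynomial-time approximability is a separate question [2, 16].

Section 2 proves the "snapping lemma," which shortens chains of dependent positions. Section 3 derives the approximation scheme, Section 4 proves the lower bounds, and Section 5 lists what remains open.

Throughout, $n$ is the length of the input, OPT is an optimal packing, and $\sigma=n+|\mathrm{OPT}|$. An algorithm has *performance ratio* $r$ if it always packs at least $|\mathrm{OPT}|/r$ pieces. Logarithms are to base 2, and $\|\cdot\|$ is the maximum norm.

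## 2. The Snapping Strategy

We shall discard a small fraction of a packing and move the remaining pieces to positions with short descriptions. The clearances between pieces can have many orders of magnitude, and all must be respected at once. The first lemma makes this possible. Its proof combines ball growing [4] with the charging of smaller components used in decremental graph algorithms [8].

**LEMMA 2.1.** *Let $(G_\lambda)$ be a finite increasing sequence of graphs on the same $m\ge2$ vertices, and let $0<\delta<1$. One can delete at most $\delta m$ vertices so that the following holds for every $\lambda$. Any two vertices in the same component of what remains of $G_\lambda$ are joined in the original $G_\lambda$ by a path of at most $q=2\lceil\delta^{-1}\log^2m\rceil$ edges.*

PROOF. Put $\theta=\delta/\log m$ and process the graphs from largest to smallest. Suppose that a component of the current graph, on the current vertices, has diameter greater than $q$. It contains two disjoint balls of radius $q/2$, and one of them has at most half its vertices. Let $B_j$ be the ball of radius $j$ with the same center.

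Since $(1+\theta)^{q/2}\ge m$, some $j<q/2$ satisfies $|B_{j+1}\setminus B_j|\le\theta|B_j|$. Delete $B_{j+1}\setminus B_j$ and charge $\theta$ to each vertex of $B_j$. Repeat until all components have diameter at most $q$, and then pass to the next graph.

The component containing a given vertex never grows, and it is at least halved whenever the vertex is charged. Hence at most $\theta m\log m=\delta m$ vertices are deleted. Two vertices connected in the final remainder of $G_\lambda$ were also connected when its processing ended, and their distance was then at most $q$. Q.E.D.

**LEMMA 2.2 (THE SNAPPING LEMMA).** *Let $C=-C$ be a finite set of integers containing $0$. Let $w_0=0,w_1,\dots,w_m$ be integers of absolute value at most $\Delta$, where $m\ge 1$, and let $0<\delta<1$. There are a set $S\subseteq\{1,\dots,m\}$ with $|S|\ge(1-\delta)m$ and integers $w'_a$, with $w'_0=0$, such that*

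$$|(w'_b-w'_a)-(w_b-w_a)|\le\operatorname{dist}(w_b-w_a,C)\qquad(a,b\in S\cup\{0\}).\tag{2.1}$$

*Each $w'_a$ is a sum of $O(\delta^{-1}\log^3(2m))$ terms, each of which belongs to $C$ or has the form $\pm2^j$ with $1\le 2^j\le4m\Delta$.*

PROOF. Take as vertices the indices $1,\dots,m$ and $m$ copies of the index $0$. For $\lambda=-1,0,\dots,2\Delta$, join $a$ and $b$ in $G_\lambda$ if $\operatorname{dist}(w_b-w_a,C)\le\lambda$. Apply Lemma 2.1 with $\delta/2$. At most $\delta m<m$ vertices are deleted, so a copy of $0$ survives. Let $S$ be the set of surviving positive indices.

The components of the remaining graphs form a tree under inclusion. Its leaves are singletons, and its root contains all survivors. For an internal node $Y$, let $\lambda(Y)$ be the least $\lambda$ at which $Y$ is a component. These labels decrease toward the leaves. If $a,b$ lie in different children of $Y$, then

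$$\lambda(Y)\le\operatorname{dist}(w_b-w_a,C).\tag{2.2}$$

Call one largest child of each internal node *heavy* and the others *light*. Let $r(Y)$ be the vertex reached from $Y$ by following heavy children. There are fewer than $2m$ light nodes, and each vertex belongs to at most $\log(2m)$ of them.

Let $Z$ be a light child of $Y$. In $G_{\lambda(Y)}$, the vertices $r(Y)$ and $r(Z)$ are joined by a simple path of at most $q=O(\delta^{-1}\log^2(2m))$ edges. Thus $w_{r(Z)}-w_{r(Y)}$ is a sum of at most $q$ elements of $C$ and an integer remainder of absolute value at most $2m\lambda(Y)$. Keep only the leading $\lceil2\log(2m)\rceil+1$ binary digits of the remainder. This gives a sum $z(Z)$ of $O(q)$ permitted terms with

$$|z(Z)-(w_{r(Z)}-w_{r(Y)})|\le\frac{\lambda(Y)}{2m}.\tag{2.3}$$

Define $w'_a$ as the sum of $z(Z)$ over the light nodes containing $a$. The corresponding sum of exact differences telescopes to $w_a-w_{r(\mathrm{root})}$.

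If $Y$ is the lowest node containing both $a$ and $b$, only light nodes strictly below $Y$ contribute to $w'_b-w'_a$. By (2.3) their total error is at most $\lambda(Y)$, so (2.2) gives (2.1). Finally, subtract from every $w'_a$ the value assigned to a surviving copy of $0$. Each resulting sum has $O(q\log(2m))$ terms. Q.E.D.

## 3. A Quasi-Polynomial Approximation Scheme for Arbitrary Pieces

The snapping lemma supplies a short list of positions. To choose from it we use the separator lemma of Pilipczuk, van Leeuwen, and Wiese [14], which builds on [2]. Its unweighted case is as follows.

> Let $0<\beta<1/10$ and $s=10^3\beta^{-1}\ln(1/\beta)$. Given a planar graph $G$ and a family $\mathcal D$ of $N$ connected vertex sets, one can list $N^{O(s)}$ subfamilies in time $N^{O(s)}|G|^{O(1)}$ with the following property. For every $\mathcal F\subseteq\mathcal D$ consisting of at least $s^2$ pairwise disjoint sets, some listed $\mathcal X$ satisfies $|\mathcal X\cap\mathcal F|\le\beta|\mathcal F|$, and every component of the intersection graph of $\mathcal D\setminus\mathcal X$ contains at most $\frac9{10}|\mathcal F|$ members of $\mathcal F$.

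**THEOREM 3.1.** *Given a rectilinear piece $P$, a rectilinear region $R$, and $0<\epsilon<1$, one can pack at least $(1-\epsilon)|\mathrm{OPT}|$ translates of $P$ into $R$ in deterministic time*

$$(1+|\mathrm{OPT}|)\cdot n^{(\epsilon^{-1}\log(2+\kappa))^{O(1)}},\qquad\kappa=\min\{\rho,|\mathrm{OPT}|\}.$$

PROOF. Put $l=\lceil11/\epsilon\rceil$ and $\delta=1/l$.

*Integer positions.* Round every translation vector of a packing down to an integer vector. Each unit square of a rounded piece overlaps its unrounded version in positive area, and therefore belongs to $R$. If two rounded unit squares coincided, their unrounded versions would overlap. So we may assume that OPT is integral, with coordinates of absolute value $2^{O(n)}$.

*A short list.* Let $C$ consist of all differences between two coordinates in the input. Both $P$ and the complement of $R$ decompose into rectangles whose finite coordinates occur in the input. Consequently, the sets

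$$\{t:P+t\text{ overlaps }P\}\qquad\text{and}\qquad\{t:P+t\not\subseteq R\}$$

are unions of open rectangles with coordinates in $C\cup\{\pm\infty\}$. A number $u$ outside an open interval with such endpoints cannot enter it by moving at most $\operatorname{dist}(u,C)$. Hence any movement that satisfies (2.1) in both coordinates preserves a packing. The index $0$ represents the region.

Fix an integer $K\ge2$ and take $m=\min\{K,|\mathrm{OPT}|\}$ pieces of OPT. Apply Lemma 2.2 to each coordinate, and keep the pieces that survive both times. We obtain a packing $\mathcal F$ with $(1-2\delta)m\le|\mathcal F|\le K$, all of whose coordinates are short sums.

The algorithm enumerates all pairs of such sums and keeps the translates that lie in $R$. The resulting family $\mathcal D$ contains $\mathcal F$ and has size

$$N\le n^{(\delta^{-1}\log K)^{O(1)}}.$$

*Choosing from the list.* Draw horizontal and vertical lines through all corners of the members of $\mathcal D$. The adjacency graph of the resulting cells is planar. Each member is a connected set of cells, and two members overlap exactly when they share a cell.

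Put $d=\lceil\log_{10/9}K\rceil$ and $\beta=\delta/d$, and run the following recursion to depth $d$. Try every packing of fewer than $s^2$ members. Also, for every listed $\mathcal X$, recurse on each component left by its removal and unite the answers. Return the largest packing found.

By induction, a call with $j$ remaining levels finds at least a fraction $(1-\beta)^j$ of the size of any packing in its family with at most $(10/9)^j$ members. Since $(1-\beta)^d\ge1-\delta$, we obtain at least

$$(1-3\delta)\min\{K,|\mathrm{OPT}|\}\tag{3.1}$$

pieces. The time is $(nN)^{O(sd+s^2)}=n^{(\delta^{-1}\log K)^{O(1)}}$.

Run this procedure with $K=2,4,8,\dots$ until it returns fewer than $(1-3\delta)K$ pieces. By (3.1), its answer then has at least $(1-3\delta)|\mathrm{OPT}|$ pieces. If a piece fits at all, it stops with $K\le4|\mathrm{OPT}|$. This is our local algorithm.

*Shifting.* As in [10], consider the $l$ grids whose lines have coordinates congruent to $i\lceil D\rceil$ modulo $l\lceil D\rceil$, for $0\le i<l$. At most two of these grids cut the interior of any one piece. Some grid therefore leaves at least $(1-2/l)|\mathrm{OPT}|$ pieces of OPT uncut.

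For each grid, apply the local algorithm to the part of $R$ in every square where a piece fits, and keep the best union. It has at least $(1-5/l)|\mathrm{OPT}|\ge(1-\epsilon)|\mathrm{OPT}|$ pieces. Each local optimum is at most $\min\{(2l\rho)^2,|\mathrm{OPT}|\}$, which gives the stated exponent.

Each grid has at most $|\mathrm{OPT}|$ relevant squares. To list them, write the set of feasible translations as a union of polynomially many closed, possibly degenerate rectangles. For each rectangle, the squares containing one of its placements form a product of two intervals of indices. Listing thus takes $(1+|\mathrm{OPT}|)(nl)^{O(1)}$ steps. Q.E.D.

## 4. Lower Bounds for Packing Problems

In the problem $k$-SUM we are given nonempty lists $A_0,\dots,A_{k-1}$ of binary integers. We must decide whether there are $s_c\in A_c$ with $\sum_c s_c=0$. Adding lists equal to $\{0\}$ lets us assume that $k\ge4$ is even.

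**THEOREM 4.1.** *Given a $k$-SUM instance of length $N$ and an integer $L\ge1$, one can construct, in time $(k^{L^2}N)^{O(1)}$, a rectilinear piece $P$ with $k^L\le\rho\le k^{O(L)}$ and a rectilinear region $R$ such that:*

1. *At most $k^L$ congruent copies of $P$ can be packed into $R$.*
2. *If the instance has a solution, then $k^L$ translates can be packed.*
3. *If it has none, then at most $(k-1)^L$ congruent copies can be packed.*

We first draw the consequences. ETH asserts that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. Below, $f$ is any computable nondecreasing function.

**COROLLARY 4.2.** *The following hold for piece packing, and also for its variant allowing arbitrary orientations.*

*(a) Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm with constant performance ratio runs in time $f(\rho)\sigma^{O(1)}$.*

*(b) Under ETH, no algorithm with constant performance ratio runs in time $f(\rho)\sigma^{o(\log\rho/\log\log\rho)}$, or in time $\sigma^{o(\sqrt{\log\sigma/\log\log\sigma})}$.*

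*(c) Under ETH, no algorithm with running time $\sigma^{O(1)}$ has performance ratio $2^{o(\sqrt{\log n})}$.*

PROOF. The gap in Theorem 4.1 is at least $e^{L/k}$. An algorithm with constant ratio therefore decides $k$-SUM for a suitable $L=\Theta(k)$. Then $\rho$ is bounded in terms of $k$, and $\log\rho/\log\log\rho=\Theta(k)$. Since $k$-SUM is W[1]-hard (see [1]), this proves (a).

By sparsification [12] and the textbook reduction from 3-SAT, ETH gives a $\delta>0$ such that SUBSET SUM on $\nu$ numbers of $O(\nu)$ bits has no $O(2^{\delta\nu})$ algorithm. Divide the numbers into $k$ groups, list the subset sums of each group, and subtract the target from one list. This gives a $k$-SUM instance with $N\le2^{\nu/k}\nu^{O(1)}$.

For a sufficiently large fixed $k$, the first running time in (b) would solve this instance in time $O(2^{\delta\nu})$. For the second, choose $k$ with $k^3\log k=\Theta(\nu)$. Then $\log\sigma=O(k^2\log k)=O(\nu/k)$, and the running time is $2^{o(\nu)}$.

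For (c), fix $k$ and take $L=\lceil\sqrt{\nu/(k\log k)}\rceil$. For large $\nu$ we have $\log\sigma=O(\nu/k)$, with an absolute constant. The gap is $2^{\Omega_k(\sqrt\nu)}$, which eventually exceeds the ratio. We would thus solve SUBSET SUM in time $2^{O(\nu/k)}$ for every $k$, contrary to ETH. Q.E.D.

The rest of this section proves Theorem 4.1. The region will offer $k^L$ positions, arranged in a $k$-ary tree, and a piece will be able to slide slightly at each position. Any $k$ pieces below different children of one node will encode a solution of $k$-SUM.

Encoding numbers by teeth is familiar from polygon containment [5], and the gap grows as it does under composition of graphs [9]. The difficulty is to realize all levels with one planar shape while keeping the exponent of $N$ independent of $L$.

*Addresses.* For $0\le c<k$, put $(e_c,f_c)=(c,0)$ if $c<k/2$, and $(e_c,f_c)=(k-1-c,1)$ otherwise. Define

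$$v(c)=\bigl(\tfrac32(e_c+f_c),\ \tfrac34(e_c-f_c)\bigr).$$

For $c\ne d$ we have $3/2\le\|v(d)-v(c)\|\le3k/4$. Call $c,d$ *consecutive* if $d\equiv c\pm1\pmod k$. In that case $v(d)-v(c)=(\pm\frac32,\pm\frac34)$.

Let $\varphi(c)=c+kc^2$ and $M=2k^3$. For $c<d$, the difference $\varphi(d)-\varphi(c)$ lies in $(0,k^3)$. Its residue modulo $k$ determines $d-c$, after which its value determines $d+c$. Thus the differences for all ordered pairs $c\ne d$ are distinct and nonzero modulo $M$.

Put $U_i=4M^L(100k)^{L+1-i}$ for $1\le i\le L$. To an *address* $a\in\{0,\dots,k-1\}^L$ assign the integer point

$$t_a=\sum_{i=1}^L\Bigl(U_iv(a_i)+\bigl(M^{i-1}\varphi(a_i),0\bigr)\Bigr),$$

and let $X_a$ be its abscissa. Addresses $a,b$ *split at level $i$* if they first differ at index $i$. Writing $c=a_i$ and $d=b_i$, we then have

$$\|t_b-t_a-U_i(v(d)-v(c))\|\le\frac{3k}4\sum_{j>i}U_j+M^L\le\frac{U_i}{100},\tag{4.1}$$

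$$X_b-X_a\equiv M^{i-1}(\varphi(d)-\varphi(c))\pmod{M^i}.\tag{4.2}$$

*An arc.* Put $h=10^{-4}/L$, $\beta_i=0.1+10ih$, and

$$\Lambda(x)=\max\{0,\,1-100\operatorname{dist}(x,\mathbb Z)/h\}.$$

Define the shears

$$\begin{aligned}V_i(x,y)&=(x,\ y+U_i\Lambda(x-\beta_i)),\\ H_i(x,y)&=(x+U_i\Lambda(y-\beta_i)-U_i\Lambda(y-\beta_i-h),\ y).\end{aligned}$$

Start from the *base* $\Gamma_{L+1}=[0,\frac14]\times\{0\}$. Let $\Gamma_i=H_i(V_i(\Gamma_{i+1}))$ and $\Gamma=\Gamma_1$.

We name several families of closed strips. The first three have half-width $h/100$.

- *Columns* of level $i$ are centered on the lines $x\in\mathbb Z+\beta_i$.
- *Right rows* of level $i$ are centered on the lines $y\in\mathbb Z+\beta_i$.
- *Left rows* of level $i$ are centered on the lines $y\in\mathbb Z+\beta_i+h$.
- *Zones* have half-width $0.1$ and are centered on the lines $x\in\mathbb Z+\frac12$.

Zones meet neither the columns nor the base.

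**LEMMA 4.3.** *The arc $\Gamma$ has the following properties.*

*(a) Each of its points lies on the base, in a column, or in a row. Distinct integer translates of $\Gamma$ are at distance at least $3\gamma$, for a rational $\gamma\le h/10$ with $1/\gamma=k^{O(L^2)}$.*

*(b) Its points that lie in a zone and in a right row of level $i$ belong to the box $[-0.01U_i,1.01U_i]^2$. For left rows, the same holds with the box reflected in the $y$-axis.*

*(c) For every integer $y$ with $0\le y<U_i$, each zone within $0.01U_i\le x\le0.99U_i$ is crossed by a subarc lying in the right row at height $y+\beta_i$. Each zone within $-0.99U_i\le x\le-0.01U_i$ is crossed by a subarc lying in the left row at height $y+\beta_i+h$.*

PROOF. A point that has moved lies in a column or row of the last shear that moved it. The shears are homeomorphisms that commute with integer translations. The inverse of their composition has Lipschitz constant at most

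$$\prod_i(1+100U_i/h)^2=k^{O(L^2)}.$$

Distinct integer translates of the base are at least $3/4$ apart, so (a) follows. We take $\gamma$ to be the reciprocal of an integer.

Every shear applied after $H_i$ fixes pointwise the intersection of a zone with a row of level $i$. It therefore suffices to prove (b) and (c) for $\Gamma_i$. Summing the earlier displacements gives $\Gamma_{i+1}\subseteq[-0.01U_i,0.01U_i]^2$, which proves (b).

The earlier shears fix $(0,0)$ and $(\beta_i,0)$. Hence $V_i(\Gamma_{i+1})$ contains $(0,0)$ and $(\beta_i,U_i)$, and it stays within $|x|\le0.01U_i$. In each row named in (c), it has a subarc from the boundary of the row to its center line. The shear $H_i$ fixes the first endpoint and moves the second by $U_i$ in the required direction. Q.E.D.

*Teeth.* For consecutive indices put $A_{c,c+1}=A_c$ and $A_{c+1,c}=-A_c$, with indices modulo $k$. Let

$$Q=2+2\sum_c\max_{s\in A_c}|s|,\qquad\tau_1=\frac{\gamma}{2Q},\qquad\tau_{i+1}=\frac{\gamma\tau_i}{2kQ}.$$

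The *needle* of level $i$ is the function $-\max\{0,1-k|x|/\tau_i\}$. For consecutive $c,d$, the *$(c,d)$-comb* of level $i$ is

$$\min\Bigl\{1,\ \frac{k}{\tau_i}\operatorname{dist}\bigl(x,\ \tau_iA_{c,d}\cup\{z:|z|\ge2\gamma\}\bigr)\Bigr\}.$$

Both vanish outside $[-2\gamma,2\gamma]$. Define $T_i:\mathbb R\to[-1,1]$ as follows. Place a needle at every integer divisible by $M^i$. Place a $(c,d)$-comb at every integer congruent to $M^{i-1}(\varphi(d)-\varphi(c))$ modulo $M^i$. Elsewhere let $T_i=0$. These residues are distinct, so $T_i$ is well defined. It has period $M^i$ and Lipschitz constant $k/\tau_i$.

A *slide* is a number $w_a\in[0,\gamma]$. For two addresses with slides, write

$$E_j(x)=T_j(x-X_a-w_a)-T_j(x-X_b-w_b).$$

**LEMMA 4.4.** *If the $k$-SUM instance has a solution, there are slides, each an integer combination of the $\tau_i$, with the following property. Whenever $a,b$ split at level $i$, we have $|E_i|\le1+\gamma$ everywhere, and $|E_j|\le\gamma$ everywhere for all $j<i$.*

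PROOF. Given a solution $(s_c)$, put $u(0)=Q/2$ and $u(c+1)=u(c)+s_c$. This is consistent modulo $k$. We have $0\le u(c)\le Q$, and $u(d)-u(c)\in A_{c,d}$ for consecutive $c,d$. Set

$$w_a=\sum_i\tau_iu(a_i)\in[0,\gamma].$$

Let $j<i$. By (4.2), $X_b-X_a$ is a multiple of $M^j$. Since $|w_b-w_a|\le2Q\tau_i$, we get $|E_j|\le2kQ\tau_i/\tau_j\le\gamma$.

At level $i$, write $c=a_i$, $d=b_i$, and $s=u(d)-u(c)$. Then $w_b-w_a$ differs from $\tau_is$ by at most $\gamma\tau_i/k$. Removing this error changes $E_i$ by at most $\gamma$, so it suffices to prove $|E_i|\le1$ when $w_b-w_a=\tau_is$.

This bound can fail only where one term is a needle and the other is a comb. Suppose that the needle belongs to $b$; the other case is symmetric. By (4.2) and the distinctness of the differences of $\varphi$, the indices $c,d$ are consecutive and the comb is the $(c,d)$-comb. At argument $z$ its value is at most $\min\{1,k|z-\tau_is|/\tau_i\}$. The absolute value of the needle there is exactly one minus this bound. Q.E.D.

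Form a polygonal path $\Gamma^*$ from $\Gamma$ by moving each point $(x,y)$ that lies in a zone and in a row of level $i$ to

$$\bigl(x,\ y+\tfrac34h\,T_i(x-\tfrac12)\bigr).$$

The movement is continuous, since it vanishes except near the center lines of the zones. Points moved at level $i$ stay in the *bands* $y\in\mathbb Z+[\beta_i-h,\beta_i+2h]$. Bands of different levels are at least $7h$ apart. Write

$$\Gamma^*_a=\Gamma^*+t_a+(w_a,0).$$

**LEMMA 4.5.** *(a) With the slides of Lemma 4.4, points of different paths $\Gamma_a^*$ that have the same abscissa are at least $\gamma$ apart.*

*(b) If the $k$-SUM instance has no solution, then, for any slides, at most $(k-1)^L$ paths with distinct addresses are pairwise disjoint.*

PROOF. (a) Let $a,b$ split at level $i$, and take two such points. Before the teeth were added, they were at least $3\gamma-\gamma=2\gamma$ apart. Neither moved unless their abscissa is within $3\gamma$ of $\mathbb Z+\frac12$. In that case both come from zones, and hence from rows.

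If the rows have different levels, the bands separate the points. Otherwise let $j$ be the common level.

- If $j<i$, the teeth change the distance by at most $\gamma$, by Lemma 4.4.
- If $j>i$, then (4.1) and Lemma 4.3(b) show that the distance was greater than $1$. The teeth change it by less than $2h$.
- If $j=i$ and both rows are right rows, or both are left rows, the distance was again greater than $1$. Indeed, the boxes in Lemma 4.3(b) have side $1.02U_i$, whereas $\|t_b-t_a\|\ge1.49U_i$.
- If $j=i$ and the rows are of opposite kinds, the distance was at least $0.98h$. By Lemma 4.4, the teeth change it by at most $0.76h$.

In each case at least $\gamma$ remains.

(b) We first show that if disjoint paths split at level $i$, with $c=a_i$ and $d=b_i$ consecutive, then

$$\operatorname{dist}\bigl((w_b-w_a)/\tau_i,\ A_{c,d}\bigr)<1/k.\tag{4.3}$$

The assertion is symmetric, so assume that $v(d)$ is to the right of $v(c)$. Choose

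$$x^*\in X_a+[0.6U_i,0.9U_i]\quad\text{with}\quad x^*\equiv X_b+w_b+\tfrac12\pmod{M^i}.$$

By (4.1), $t_b-t_a$ is within $0.01U_i$ of $(1.5U_i,\pm0.75U_i)$. Apply Lemma 4.3(c) to the two paths before their teeth are added. For some integer $y$, both have subarcs crossing the strip $x^*\le x\le x^*+0.05$. The subarc of $a$ is within $h/100$ of height $y+\beta_i$, and that of $b$ is within $h/100$ of height $y+\beta_i+h$.

There are no teeth on the right boundary of this strip, so there the subarc of $a$ is below that of $b$. On the left boundary, the tip of a needle lowers $b$ by $3h/4$. By (4.2), $a$ is raised there by $3h/4$ times the value of the $(c,d)$-comb at $w_b-w_a$.

If (4.3) fails, this value is $1$. The two subarcs then have opposite orders on the two boundaries and must meet. This proves (4.3).

Now take a disjoint family, and suppose that some prefix of length $i-1$ occurs in it with all $k$ continuations. Choose one path for each continuation. Their slide differences around the cycle sum to zero. By (4.3), there are $s_c\in A_c$ with $|\sum_cs_c|<1$. This sum is an integer and hence is zero, contrary to the hypothesis.

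Every prefix therefore has at most $k-1$ continuations, which proves (b). Q.E.D.

PROOF OF THEOREM 4.1. Cut the edges of $\Gamma^*$ into segments of vertical extent at most $\gamma/4$, and take their bounding boxes. Add the box $[-0.02,0]\times[0,0.01]$.

Let $G$ be a common denominator of $\gamma$, the $\tau_i$, and all coordinates of these boxes. Enlarge each box by $\eta=1/(4G)$ on every side. Let $P$ be the union of the enlarged boxes, and call the enlarged extra box its *head*. The interior of $P$ is connected and contains $\Gamma^*$. Define

$$R=\bigcup_a\bigl(P+t_a+[0,\gamma]\times\{0\}\bigr).$$

We argue at this scale; multiplication by $4G$ makes all coordinates integral.

*Possible placements.* Outside the swept heads, $R$ lies in the vertical and horizontal strips with coordinate in $\mathbb Z+[0.1,0.102]$, together with the strips $\operatorname{dist}(y,\mathbb Z)\le\gamma$. Their union contains no disk of diameter $0.01$. So the head of any congruent copy of $P$ in $R$ meets a swept head, say the one at $t_a$.

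Take $t_a$ as the origin. The placed head lies within distance $0.09$ of the origin. In this neighborhood, $R$ consists only of the swept head and a corridor $|y|\le\eta$ leaving it to the right.

The placed head is thus confined to a horizontal strip whose width equals its shorter side. It must be axis-parallel, and it must occupy the original head shifted by some $(w,0)$ with $w\in[0,\gamma]$. A nontrivial symmetry of this rectangle would carry the point $(0.01,0)$ of $P$ to the left of the swept head or above the corridor, and hence outside $R$.

Every placement is consequently of the form $P+t_a+(w,0)$. Two placements with the same address have overlapping heads, which proves assertion 1. Pieces with disjoint interiors contain disjoint paths, so Lemma 4.5(b) proves assertion 3.

*A full packing.* Use the slides of Lemma 4.4. Before enlargement, every point of a segment's box is within vertical distance $\gamma/4$ of that segment. By Lemma 4.5(a), boxes of different paths are disjoint. The extra boxes meet no other copy, by the description of their neighborhoods above.

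All these boxes have coordinates in $G^{-1}\mathbb Z$, so disjoint ones remain disjoint after enlargement by $\eta$. This proves assertion 2.

*Size.* Each of the $2L$ shears cuts an edge into $O(U_1)=k^{O(L)}$ parts, so $\Gamma$ has $k^{O(L^2)}$ edges. The teeth are added only after all the shears. They contribute $O(N)$ vertices for each zone met by an edge, and each resulting edge needs $O(U_1/\gamma)$ boxes. Thus $P$ and $R$ are unions of $k^{O(L^2)}N$ boxes.

Each coordinate arises from $O(L)$ rational affine maps and a subdivision, and has length polynomial in $L$, $k$, and $N$. The common denominator and the corner lists can therefore be computed in the stated time.

Finally, $P$ has diameter between $U_1$ and $O(U_1)$. It contains a square of side $0.01$ and none of side $1$. Hence $k^L\le\rho\le k^{O(L)}$. Q.E.D.

*Remark.* The region in Theorem 4.1 has diameter only $O(k)$ times that of the piece, and $\rho$ is bounded independently of the lists $A_c$. This independence is why Corollary 4.2 permits an arbitrary factor $f(\rho)$.

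## 5. Conclusion

For packing translates of a rectilinear piece, the ratio $D/\tilde D$ need enter the exponent only through a power of its logarithm. Under ETH, a nearly logarithmic dependence is unavoidable, even for a constant performance ratio. The exact power remains to be found.

The approximation scheme treats the two coordinates separately, and we have not extended it to slanted edges or to rotations. The lower bound uses a nonconvex piece given by its corners. It leaves open the case of convex pieces with arbitrary orientations, and the case in which the piece and the region are listed one unit square at a time.

## REFERENCES

1. ABBOUD, A., LEWI, K., AND WILLIAMS, R. Losing weight by gaining edges. In *Proceedings of the 22nd European Symposium on Algorithms*, 2014.
2. ADAMASZEK, A., HAR-PELED, S., AND WIESE, A. Approximation schemes for independent set and sparse subsets of polygons. *J. ACM 66*, 4 (2019), Article 29.
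3. ALLEN, S. R., AND IACONO, J. Packing identical simple polygons is NP-hard. arXiv:1209.5307, 2012.
4. AWERBUCH, B. Complexity of network synchronization. *J. ACM 32*, 4 (1985), 804–823.
5. BAREQUET, G., AND HAR-PELED, S. Polygon containment and translational min-Hausdorff-distance between segment sets are 3SUM-hard. *Int. J. Comput. Geom. Appl. 11*, 4 (2001), 465–474.
6. CÁCERES, M., KISFALUDI-BAK, S., AND ODAK, S. Shifting is optimal under Gap-ETH: A lower bound framework for geometric approximation schemes. arXiv:2607.06069, 2026.
7. CHAN, T. M. Polynomial-time approximation schemes for packing and piercing fat objects. *J. Algorithms 46*, 2 (2003), 178–189.
8. CHECHIK, S., HANSEN, T. D., ITALIANO, G. F., ŁĄCKI, J., AND PAROTSIDIS, N. Decremental single-source reachability and strongly connected components in $\tilde O(m\sqrt n)$ total update time. In *Proceedings of the 57th IEEE Symposium on Foundations of Computer Science*, 2016.
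9. GAREY, M. R., AND JOHNSON, D. S. *Computers and Intractability*. Freeman, San Francisco, 1979.
10. HOCHBAUM, D. S., AND MAASS, W. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM 32*, 1 (1985), 130–136.
11. HOCHBAUM, D. S., AND MAASS, W. Fast approximation algorithms for a nonconvex covering problem. *J. Algorithms 8*, 3 (1987), 305–323.
12. IMPAGLIAZZO, R., PATURI, R., AND ZANE, F. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci. 63*, 4 (2001), 512–530.
13. MARX, D. On the optimality of planar and geometric approximation schemes. In *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science*, 2007.
14. PILIPCZUK, M., VAN LEEUWEN, E. J., AND WIESE, A. Quasi-polynomial time approximation schemes for packing and covering problems in planar graphs. *Algorithmica 82* (2020), 1703–1739.
15. A near linear EPTAS for square packing in polygonal domains. Preprint, arXiv:2612.49140.
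16. Carving segments out of the plane with branch decompositions. Preprint, arXiv:2612.50562.
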